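\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\arc}[2]{\langle #1\!\to\!#2\rangle}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\bf Admissible Decision Probabilities\\ for Randomized Optimal Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the randomized optimal consensus algorithm of Shi and Johansson, each agent averages with its neighbors with probability $p$ and otherwise projects onto its own convex set. Their convergence theorems hold for all $p\in(0,1)$ at once. We fix a time-varying network, call $p$ admissible if the algorithm solves every feasible problem almost surely, and determine exactly which sets of admissible probabilities occur. With two agents, either every $p$ is admissible or none is. With three agents, the possible sets are the initial intervals of $(0,1)$. With four or more agents, they are the $G_\delta$ sets. For instance, there is a network of four agents on which the algorithm works if and only if $p$ is irrational, and no network on which it works if and only if $p$ is rational. For bidirectional graphs with weights bounded below, admissibility does not depend on $p$. We also show that on periodic networks of four agents the convergence rate, as a function of $p$, can approximate any positive continuous shape.
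\end{abstract}

\section{Introduction}

A basic task for a multi-agent system is to agree on a decision that is acceptable to every agent, when each agent knows only its own preferences. If agent $i$ has a cost function $f_i$ and these functions have a common minimizer, then minimizing $\sum_i f_i$ amounts to finding a point in the intersection of the individual solution sets. Distributed algorithms for this task combine averaging over a communication graph with local projections.

For averaging alone, the role of the graph has been studied in depth. Joint connectivity over $[k,\infty)$ suffices for bidirectional graphs but not for directed ones \cite{mor,lorenz}, and slowly growing intercommunication intervals can be tolerated \cite{ops}. Projections were added in the projected consensus algorithm of \cite{nop}. Its convergence was extended to unbalanced graphs \cite{linren}, to paracontractions \cite{fm}, and to graphs satisfying weak reciprocity conditions \cite{pcc}; see also \cite{pz}.

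Shi and Johansson \cite{sj} proposed a randomized version, in which each agent tosses a coin at each step, averages with probability $p$, and projects with probability $1-p$. They proved almost sure convergence under stochastic connectivity conditions for directed and for bidirectional graphs. A variant was studied in \cite{sleep}. The conditions in \cite{sj} do not involve $p$, which appears there only as a tuning parameter. An experiment favors $p=1/2$, and the best choice of $p$ is left open.

In this paper we ask a question that comes before tuning: {\it on a given network, for which $p$ does the algorithm work at all?} One might expect an interval, since too little averaging and too little projecting are the two evident ways to fail. We give a complete answer, which depends on the number $n$ of agents (Theorem \ref{thm:main}). For $n=2$ the value of $p$ is irrelevant. For $n=3$ there is a critical probability, and decreasing $p$ never destroys convergence. For $n\geq4$ the only restriction is topological, and every countable intersection of open sets occurs. The networks that show this are deterministic, have one arc at a time, and use the weights $1/2$. On them, the deterministic algorithm of \cite{nop} can be made to succeed or to fail, independently of the randomized one.

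The same mechanism is present in periodic networks, which satisfy the assumptions of \cite{sj} and on which every $p$ is admissible. There it governs the convergence rate, whose dependence on $p$ can be prescribed (Theorem \ref{thm:rate}). The best $p$ can therefore be forced into any small interval, with an arbitrarily large penalty for missing it. To our knowledge, neither the classification nor this result on rates has a counterpart in the published literature.

Our proofs borrow several ideas. A preliminary reduction to a Markov chain uses absolute probability sequences \cite{kol}, the associated quadratic comparison function \cite{tn}, a coalescence argument close to that of \cite{pvft}, and the cluster point argument for unrestricted products of projections \cite{ekn}. The three-agent proof follows moving sets of nodes, as in Blackwell's decomposition of inhomogeneous chains \cite{black,bm}. The four-agent construction makes the network test the bias of the coin. Testing a bias with finite time-varying memory by waiting for long runs goes back to Cover \cite{cover}; see also \cite{kop,bv}. Hirschler and Cover \cite{hc} tested irrationality in this way, with eight states and an exceptional null set. In those works the transition rule is freely designed. Here the update rule is fixed and only the arcs can be chosen.

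Section 2 collects notation. Section 3 states the problem and reduces it to a property of a Markov chain. Directed and bidirectional graphs are treated in Sections 4 and 5, and convergence rates in Section 6. Section 7 concludes.

\section{Preliminaries}

\subsection{Stochastic Matrices and Backward Walks}

Let $\mathcal V=\{1,\dots,n\}$, $n\geq2$, and let $W=(W(k))_{k\geq0}$ be a sequence of row-stochastic $n\times n$ matrices. The {\it $W$-walk} is the Markov chain on $\mathcal V$ that runs backward in time, moving from $Z_{t+1}=l$ to $Z_t=j$ with probability $w_{lj}(t)$. We write $\PP^W_{i,k}$ for its law when $Z_k=i$. For $s\leq k$, let $W(k,s)=W(k-1)\cdots W(s)$ and
\begin{align*}
\delta_W(k,s)&=\frac12\max_{i,i'}\sum_j\big|W(k,s)_{ij}-W(k,s)_{i'j}\big|,\\
r_W(k,s)&=\max_{i,j}\PP^W_{i,k}\big(Z_t\neq j\text{ for all }s\leq t\leq k\big).
\end{align*}
We call $W$ {\it ergodic} if $\lim_k\delta_W(k,s)=0$ for every $s$, and {\it covering} if $\lim_k r_W(k,s)=0$ for every $s$.

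Both quantities lie in $[0,1]$ and are submultiplicative over consecutive time intervals. In particular, they are nonincreasing in $k$. To prove either property, it suffices to find $c<1$ such that for every $s$ the corresponding quantity is at most $c$ for some $k$.

By a diagonal argument there are probability row vectors with $\pi(t)=\pi(t+1)W(t)$ for all $t\geq0$ \cite{kol}. Hence there is a $W$-walk $(Z_t)_{t\geq0}$ defined at all times, with $Z_t$ distributed as $\pi(t)$.

\subsection{Convex Analysis}

For a nonempty closed convex set $K\subseteq\R^d$, let $P_K$ be the projection onto $K$ and $|y|_K$ the Euclidean distance from $y$ to $K$. We use the standard inequality
\begin{equation}\label{proj}
|P_K(y)-z|^2+|P_K(y)-y|^2\leq|y-z|^2,\qquad z\in K.
\end{equation}

\subsection{$G_\delta$ Sets}

A $G_\delta$ set is a countable intersection of open sets. Open sets, closed sets and the irrationals are $G_\delta$. By Baire's theorem, the rationals in an interval are not. The following fact is classical.

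\begin{lem}\label{lem:gd}
If $G\subseteq(0,1]$ is a $G_\delta$ set, then there are continuous functions $\psi_m:(0,1]\to[0,1]$ such that $G=\{p:\sum_m\psi_m(p)=\infty\}$.
\end{lem}
\pf Write $G=\bigcap_jO_j$ with $O_1\supseteq O_2\supseteq\cdots$ relatively open. The indicator of $O_j$ is an increasing limit of nonnegative continuous functions, and hence a countable sum of continuous functions with values in $[0,1]$. List the terms of all these sums as $\psi_1,\psi_2,\dots$. Then $\sum_m\psi_m(p)$ is the number of $j$ with $p\in O_j$. \epf

\section{Problem Formulation}

In this section we define admissible probabilities and express admissibility in terms of backward walks.

\subsection{Multi-agent Model}

A {\it network} is a sequence $A=(A(k))_{k\geq0}$ of row-stochastic matrices, possibly random. Its graph at time $k$ has an arc from $j$ to $i\neq j$ when $a_{ij}(k)>0$. The {\it joint graph} over a time interval is the union of these graphs. The algorithm of \cite{sj} is
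\begin{equation}\label{alg}
x_i(k+1)=\begin{cases}\sum_j a_{ij}(k)x_j(k),&\omega_i(k)=1,\\ P_{X_i}(x_i(k)),&\omega_i(k)=0,\end{cases}
\end{equation}
where $X_i\subseteq\R^d$ is the set of minimizers of $f_i$. An {\it instance} consists of the dimension $d$, the sets $X_i$ and the initial states $x_i(0)$. We assume the following throughout.

\medskip
\noindent{\bf A1} {\it (Independent Decisions)} The $\omega_i(k)$ are independent Bernoulli variables with mean $p\in(0,1)$. They are independent of the network, whose law does not depend on $p$.

\noindent{\bf A2} {\it (Feasibility)} The sets $X_i$ are closed and convex, and $X_0=\bigcap_iX_i\neq\emptyset$.

\begin{defn}
A probability $p\in(0,1)$ is {\rm admissible} for the network $A$ if, for every instance, almost surely $|x_i(k)|_{X_0}\to0$ and $|x_i(k)-x_j(k)|\to0$ for all $i,j$. The set of admissible probabilities is denoted by $\mathcal P(A)$.
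\end{defn}

In this language, the two theorems of \cite{sj} give sufficient conditions for $\mathcal P(A)=(0,1)$.

\subsection{Basic Properties}

Once the network and the decisions are fixed, (\ref{alg}) has the form
\begin{equation}\label{gen}
x_i(k+1)=Q_{i,k}\Big(\sum_jw_{ij}(k)x_j(k)\Big).
\end{equation}
Here $Q_{i,k}=P_{X_i}$ if $k$ is a {\it projection step} of agent $i$, and $Q_{i,k}$ is the identity otherwise. Row $i$ of $W(k)$ is that of $A(k)$ if $\omega_i(k)=1$, and that of $I$ otherwise. The projected consensus algorithm of \cite{nop} is also of the form (\ref{gen}), with $W=A$ and every step a projection step. We say that a walk {\it meets a projection of $j$} at step $t$ if $Z_{t+1}=j$ and $t$ is a projection step of $j$.

For $z\in X_0$, convexity and (\ref{proj}) give
\begin{equation}\label{fejer}
|x_i(k+1)-z|^2\leq\sum_jw_{ij}(k)|x_j(k)-z|^2.
\end{equation}
So $\max_i|x_i(k)-z|$ is nonincreasing, and the states are bounded. Along a $W$-walk, put
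$$
Y_t=x_{Z_t}(t),\qquad \bar Y_t=\EE(Y_t\,|\,Z_{t+1}),\qquad \xi_t=Y_t-\bar Y_t.
$$
Then $Y_{t+1}=Q_{Z_{t+1},t}(\bar Y_t)$. By orthogonality and (\ref{proj}),
\begin{equation}\label{energy}
\EE|Y_{t+1}-z|^2+\EE|\xi_t|^2+\EE|Y_{t+1}-\bar Y_t|^2\leq\EE|Y_t-z|^2,\qquad z\in X_0.
\end{equation}

\begin{lem}\label{lem:path}
In (\ref{gen}), let $W$ and the projection steps be deterministic, with $W$ ergodic. Suppose that for all $s$ and $j$,
\begin{equation}\label{meet}
\lim_{k\to\infty}\max_i\PP^W_{i,k}\big(\text{the walk meets no projection of $j$ at steps }s,\dots,k-1\big)=0.
\end{equation}
Then all $x_i(k)$ converge to a common point of $X_0$.
\end{lem}
\pf Take a $W$-walk defined at all times, and let $\mathcal F_t$ be generated by $Z_t,Z_{t+1},\dots$. By (\ref{meet}), the walk almost surely meets infinitely many projections of each agent.

{\it Step 1.} By (\ref{energy}), $\sum_t\EE\big(|\xi_t|^2+|Y_{t+1}-\bar Y_t|^2\big)<\infty$, so $Y_{t+1}-Y_t\to0$ almost surely. Let $\zeta_t$ denote either $\xi_t$ or $\langle\xi_t,\bar Y_t\rangle$. Then $\zeta_t$ is $\mathcal F_t$-measurable, $\EE(\zeta_t|\mathcal F_{t+1})=0$, and $\sum_t\EE|\zeta_t|^2<\infty$. The tails $\sum_{u\geq t}\zeta_u$ exist in $L^2$ and form a reverse martingale, so $\sum_t\zeta_t$ converges almost surely. Thus, almost surely, $\sum_t\langle\xi_t,\bar Y_t-y\rangle$ converges for all $y\in\R^d$ simultaneously.

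{\it Step 2.} Fix a path with these properties, and a cluster point $y$ of $(Y_t)$. Let $J=\{j:y\notin X_j\}$. If at step $t$ the walk meets no projection of an agent in $J$, then $Q_{Z_{t+1},t}$ fixes $y$, and
\begin{equation}\label{local}
|Y_{t+1}-y|^2\leq|\bar Y_t-y|^2\leq|Y_t-y|^2-2\langle\xi_t,\bar Y_t-y\rangle.
\end{equation}
Take any $\varrho>0$ with $2\varrho\leq|y|_{X_j}$ for all $j\in J$. Choose $t_0$ such that $|Y_{t_0}-y|^2<\varrho^2/2$ and, for all $t\geq t_0$,
$$
|Y_{t+1}-Y_t|<\varrho,\qquad\Big|2\sum_{u=t_0}^t\langle\xi_u,\bar Y_u-y\rangle\Big|<\varrho^2/2.
$$
If $t\geq t_0$ and $|Y_t-y|<\varrho$, then $Y_{t+1}\notin X_j$ for $j\in J$, so step $t$ is not a projection of an agent in $J$. Summing (\ref{local}), we find by induction that $|Y_t-y|<\varrho$ for all $t\geq t_0$, and that no projection of an agent in $J$ is met after $t_0$. Hence $J=\emptyset$. Since $\varrho$ can be arbitrarily small, $Y_t$ converges almost surely to a limit $Y_\infty\in X_0$.

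{\it Step 3.} For $z\in X_0$ let $\rho(z)=\lim_k\max_i|x_i(k)-z|^2$, a continuous function of $z$. Clearly $|Y_\infty-z|^2\leq\rho(z)$. By ergodicity, every row of $W(k,s)$ tends to $\pi(s)$, so (\ref{fejer}) gives $\rho(z)\leq\EE|Y_s-z|^2$. Letting $s\to\infty$ gives $\rho(z)\leq\EE|Y_\infty-z|^2$. Therefore $|Y_\infty-z|^2=\rho(z)$ almost surely. By separability and continuity, there is a path on which this holds for all $z\in X_0$. Taking $z=Y_\infty$ on that path gives $\rho(z)=0$. \epf

Let $\mathcal I_j$ be the scalar instance with $X_j=\{0\}$ and $x_j(0)=0$, and with $X_i=\R$ and $x_i(0)=1$ for $i\neq j$. Its states stay in $[0,1]$, and induction on $k$ in (\ref{gen}) gives
\begin{equation}\label{test}
x_i(k)\geq\Big(\min_{l\neq j}x_l(s)\Big)\,\PP^W_{i,k}\big(Z_t\neq j\text{ for all }s\leq t\leq k\big).
\end{equation}
Define the lazy matrices
$$
L_p(k)=(1-p)I+pA(k).
$$
A $W$-walk uses a fresh decision at every step. So, for a fixed network, the $W$-walk averaged over the decisions is the $L_p$-walk.

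\begin{prop}\label{prop:crit}
We have $p\in\mathcal P(A)$ if and only if $L_p$ is almost surely ergodic and covering.
\end{prop}
\pf {\it Sufficiency.} Condition on the network. Run two $W$-walks from time $k$, independently until they meet and together afterwards. Until they meet they use different decisions, so after averaging they move as independent $L_p$-walks. If $\delta_{L_p}(k,s)\leq1/2$, then two independent $L_p$-walks with laws $\mu,\mu'$ at time $s$ coincide at that time with probability
$$
\sum_j\mu_j\mu'_j\geq\frac1n\Big(\sum_j\min(\mu_j,\mu'_j)\Big)^2\geq\frac1{4n}.
$$
Using $N$ consecutive intervals of this kind, we get $\EE\,\delta_W(k,s)\leq n^2(1-\frac1{4n})^N$ for large $k$. By monotonicity in $k$, $W$ is almost surely ergodic.

If $r_{L_p}(k,s+1)\leq1/2$, then from any start the averaged walk reaches $j$ during $[s+1,k]$ with probability at least $1/2$. At its next step it meets a projection of $j$ with probability $1-p$. Using consecutive intervals again, the expectation of the maximum in (\ref{meet}) tends to zero. This maximum is nonincreasing in $k$, so (\ref{meet}) holds almost surely, and Lemma \ref{lem:path} applies.

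{\it Necessity.} Consider the instances $\mathcal I_j$, and the $n$ scalar instances with all $X_i=\R$ and $x(0)$ a coordinate vector. For almost every realization of the network, the algorithm succeeds almost surely on these $2n$ instances. Fix such a realization and a time $s$. Condition on the event, of positive probability, that all decisions before time $s$ are projections. Then $x(s)=x(0)$, and the later decisions are unaffected. In the instances with all $X_i=\R$, the expectation of $x(k)$ is a column of $L_p(k,s)$, so bounded convergence shows that $L_p$ is ergodic. For $\mathcal I_j$, taking expectations in (\ref{test}) shows that $L_p$ is covering. \epf

\section{Directed Graphs}

In this section the network is arbitrary. Our main result is the following.

\begin{thm}\label{thm:main}
The sets $G\subseteq(0,1)$ that equal $\mathcal P(A)$ for some network $A$ of $n$ agents are exactly the following.
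\begin{itemize}
\item[(i)] For $n=2$: the sets $\emptyset$ and $(0,1)$.
\item[(ii)] For $n=3$: the sets $\emptyset$ and $(0,1)$, and the intervals $(0,c)$ and $(0,c]$ with $0<c<1$.
\item[(iii)] For $n\geq4$: all $G_\delta$ subsets of $(0,1)$.
\end{itemize}
For $n\geq3$, the network can be chosen deterministic, with one arc at each time, weights $1/2$, and a strongly connected joint graph over every interval $[k,\infty)$. It can moreover be chosen so that, for every $p\notin G$, algorithm (\ref{alg}) fails with probability one on the instance $\mathcal I_n$.
\end{thm}

We first show that no other sets occur, and then construct the networks.

\subsection{Restrictions on the Admissible Set}

\begin{prop}\label{prop:gd}
The set $\mathcal P(A)$ is always $G_\delta$. If $n=2$, it is $\emptyset$ or $(0,1)$.
\end{prop}
\pf The function $F_{s,k}(p)=\EE\big(\delta_{L_p}(k,s)+r_{L_p}(k,s)\big)$ is continuous in $p$, and the quantity inside the expectation is nonincreasing in $k$. By Proposition \ref{prop:crit},
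$$
\mathcal P(A)=\bigcap_{s\geq0}\ \bigcap_{m\geq1}\ \bigcup_{k\geq s}\{p:F_{s,k}(p)<1/m\}.
$$
Let $n=2$. The walk stays at node $1$ with probability $\prod_t(1-pa_{12}(t))$, and similarly at node $2$. So $L_p$ is covering exactly when $\sum_ta_{12}(t)=\sum_ta_{21}(t)=\infty$, a condition that does not involve $p$. It also implies ergodicity. Indeed, with $b_t=a_{12}(t)+a_{21}(t)\in[0,2]$, we have $\delta_{L_p}(k,s)=\prod_{t=s}^{k-1}|1-pb_t|$ and $|1-pb_t|\leq1-\min(p,1-p)b_t$. \epf

With three agents, every failure confines a walk to a moving set of at most two nodes. The next lemma shows that such a confinement persists when $p$ is increased. We write $\|\cdot\|$ for the $\ell^1$ norm. Inequalities and minima of vectors are taken entrywise.

\begin{lem}\label{lem:trap}
Let $n=3$, let $A$ be deterministic, and let $0<p<p'<1$. Let $u_t$, $t\geq s$, be a bounded sequence of nonnegative row vectors with $u_s\neq0$ and
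$$
u_t\leq u_{t+1}L_p(t).
$$
Suppose that the support $S_t$ of each $u_t$ has at most two elements. Then the following holds for all sufficiently large $s'$ and all $k\geq s'$. The $L_{p'}$-walk started at time $k$ with law $u_k/\|u_k\|$ satisfies $Z_t\in S_t$ for all $s'\leq t\leq k$ with probability at least $3/4$.
\end{lem}
\pf The norms $\|u_t\|$ are nondecreasing, and we scale them to have limit $1$. Put $b_t=u_{t+1}L_p(t)-u_t\geq0$ and $C=4/\min(p,1-p)\geq8$. Let $s'$ be so large that
$$
\varepsilon:=1-\|u_{s'}\|=\sum_{t\geq s'}\|b_t\|\leq\frac1{8C^2}.
$$
Define $v_k=u_k$ and
$$
v_t=\min\big(v_{t+1}L_{p'}(t),\,Cu_t\big),\qquad s'\leq t<k.
$$
Each $v_t$ is supported in $S_t$, so the probability in the statement is at least $\|v_{s'}\|$. We claim that
\begin{equation}\label{loss}
\|v_{t+1}\|-\|v_t\|\leq C^2\|b_t\|.
\end{equation}
This gives $\|v_{s'}\|\geq1-\varepsilon-C^2\varepsilon\geq3/4$, as required.

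To prove (\ref{loss}), write $u=u_{t+1}$, $v=v_{t+1}$, $a_{ij}=a_{ij}(t)$, and
$$
\hat u=uL_p(t)=u_t+b_t,\qquad\hat v=vL_{p'}(t).
$$
The left side of (\ref{loss}) is the sum over the nodes $l$ of the losses $(\hat v(l)-Cu_t(l))^+$. Name the nodes $h,g,o$ so that $u(h)\geq u(g)\geq u(o)=0$. Then $u(h)\geq1/4$, so $Cp\,u(h)\geq1$ and $C(1-p)u(h)\geq1$. Also $v\leq Cu$ and $\|v\|\leq1$. Consequently,
\begin{align*}
\hat v(h)&\leq1\leq C(1-p)u(h)\leq C\hat u(h),\\
\hat v(g)&=v(g)\big(1-p'(1-a_{gg})\big)+p'v(h)a_{hg}\\
&\leq Cu(g)\big(1-p(1-a_{gg})\big)+Cp\,u(h)a_{hg}=C\hat u(g).
\end{align*}
The second estimate is where $p'>p$ is used. The losses at $h$ and $g$ are thus at most $Cb_t(h)$ and $Cb_t(g)$. For the node $o$ there are two cases.
\begin{itemize}
\item If $o\notin S_t$, then the loss at $o$ is $\hat v(o)\leq(C/p)\hat u(o)=(C/p)b_t(o)$.
\item Suppose $o\in S_t$. Since $u_t(h)\geq1/C-\varepsilon>0$, we have $h\in S_t$, and hence $g\notin S_t$. Thus $b_t(g)=\hat u(g)\geq(1-p)u(g)$, and
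$$
\hat v(o)\leq a_{ho}+v(g)\leq C\hat u(o)+\frac{C}{1-p}\,b_t(g).
$$
The loss at $o$ is at most $Cb_t(o)+Cb_t(g)/(1-p)$.
\end{itemize}
In both cases the total loss is at most $(C+C^2/4)\|b_t\|\leq C^2\|b_t\|$. \epf

\begin{prop}\label{prop:mono}
If $n=3$, $p'\in\mathcal P(A)$ and $0<p<p'$, then $p\in\mathcal P(A)$.
\end{prop}
\pf By Proposition \ref{prop:crit}, it suffices to fix a realization of $A$ and show that if $L_p$ fails to be covering or ergodic, then so does $L_{p'}$.

Suppose $L_p$ is not covering. Then there are $s$, $j$ and nodes $i_k$ such that the vectors
$$
u^k_t(l)=\PP^{L_p}_{i_k,k}\big(Z_t=l,\text{ and }Z_{t'}\neq j\text{ for all }t\leq t'\leq k\big)
$$
satisfy $\inf_k\|u^k_s\|>0$. A diagonal subsequence in $k$ converges to vectors $u_t$ that satisfy the hypotheses of Lemma \ref{lem:trap}, with $j\notin S_t$. Hence $r_{L_{p'}}(k,s')\geq3/4$ for some $s'$ and all $k\geq s'$.

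Suppose $L_p$ is not ergodic. Choose $s$ with $\inf_k\delta_{L_p}(k,s)>0$, and for each $k$ two row indices attaining $\delta_{L_p}(k,s)$. Let $d^k_t$ be the difference of these two rows of $L_p(k,t)$. A diagonal subsequence converges to bounded vectors $d_t=d_{t+1}L_p(t)$, $t\geq s$, which are nonzero and have zero sum. The positive and negative parts satisfy $d_t^\pm\leq d_{t+1}^\pm L_p(t)$. Their supports are nonempty and disjoint, so each has at most two elements. Apply Lemma \ref{lem:trap} to both sequences, with a common $s'$. For every $k\geq s'$ we obtain two $L_{p'}$-walks from time $k$ whose laws at time $s'$ give mass at least $3/4$ to disjoint sets. Hence $\delta_{L_{p'}}(k,s')\geq1/2$. \epf

\subsection{Construction of Networks}

For $i\neq j$, the {\it letter} $\arc ij$ is the matrix obtained from $I$ by putting $1/2$ in positions $(i,i)$ and $(i,j)$. Under this matrix, agent $i$ listens to agent $j$ and no other communication takes place. The arrow shows the motion of the $L_p$-walk, which moves from $i$ to $j$ with probability $p/2$ and stays at $i$ with probability
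$$
\sigma=1-p/2.
$$
A {\it word} is a finite string of letters. The walk reads it from left to right, so the agents execute it from right to left. Let $q_w(p)$ be the probability that the $L_p$-walk, started at node $1$, is at node $1$ after reading $w$. In this subsection we also allow $p=1$. Put
$$
K_m=\arc21^m\arc31^m\cdots\arc n1^m,\qquad U=\arc1n\arc n{n-1}\cdots\arc21.
$$
From any start, the walk is at node $1$ after $K_m$ with probability at least $1-\sigma^m$. Within $U$, it can enter node $n$ only from node $1$, at the first letter.

\begin{lem}\label{lem:block}
Let $n\geq3$, and let $w_1,w_2,\dots$ be words that do not involve node $n$. Let the network execute the blocks $B_m=K_mw_mU$ in the order $m=1,2,\dots$. Let $p\in(0,1]$.
\begin{itemize}
\item[(i)] If $\sum_mq_{w_m}(p)=\infty$, then $L_p$ is ergodic and covering.
\item[(ii)] If $\sum_mq_{w_m}(p)<\infty$, then on $\mathcal I_n$ we have $\lim_k\max_ix_i(k)>0$ almost surely. For $p=1$, this refers to the projected consensus algorithm.
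\end{itemize}
\end{lem}
\pf (i) The coefficient $\delta$ of $K_m$ is at most $\sigma^m$, so $L_p$ is ergodic. From any start, the walk goes around the whole cycle $U$ in block $m$ with probability at least $(1-\sigma)(p/2)^nq_{w_m}(p)$. These bounds have infinite sum, so $L_p$ is covering.

(ii) A walk that enters $B_m$ outside node $n$ visits $n$ within that block with probability at most $\sigma^m+q_{w_m}(p)$. Let $s$ be the time at which the agents begin block $l$, and put $\varepsilon_l=\sum_{m\geq l}(\sigma^m+q_{w_m}(p))$. The monotone limit
$$
\rho_s=\lim_{k\to\infty}\max_i\PP^W_{i,k}\big(Z_t\neq n\text{ for all }s\leq t\leq k\big)\in[0,1]
$$
has expectation at least $1-\varepsilon_l$, so $\PP(\rho_s>0)\geq1-\varepsilon_l$. Since $x_i(s)\geq2^{-s}$ for $i\neq n$, inequality (\ref{test}) gives $\lim_k\max_ix_i(k)\geq2^{-s}\rho_s$. Now let $l\to\infty$. \epf

It remains to find out which functions $q_w$ are available. The next lemma shows that three nodes suffice to approximate all continuous ones.

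\begin{lem}\label{lem:approx}
Let $0<a<1$. Every continuous function $\psi:[a,1]\to[0,1]$ is a uniform limit of functions $q_w$, where the words $w$ involve only the nodes $1,2,3$.
\end{lem}
\pf All limits below are uniform in $p\in[a,1]$, that is, in $\sigma\in[1/2,1-a/2]$.

{\it Step 1.} Consider the words
$$
R_0=\arc13^m\arc12^N\arc31^N,\qquad R_1=\arc23^m\arc21^N\arc32^N.
$$
In the limit $N\to\infty$, the word $R_0$ moves a walk from node $1$ to node $2$ with probability $\sigma^m$, and otherwise returns it to node $1$. It leaves a walk at node $2$ in place. The word $R_1$ does the same with nodes $1$ and $2$ exchanged. So a walk in $\{1,2\}$ returns to $\{1,2\}$, and its probability $q$ of being at node $1$ is transformed by
\begin{equation}\label{maps}
q\mapsto(1-\sigma^m)q+\sigma^m\beta,\qquad\beta=0\text{ for }R_0,\quad\beta=1\text{ for }R_1.
\end{equation}
It is therefore enough to approximate $\psi$ by finite compositions of the maps (\ref{maps}), applied to $q=1$.

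{\it Step 2.} Write $\psi(p)=F(\sigma)$, and extend $F$ to a continuous map from $[0,1]$ to $[0,1]$. Given $\varepsilon>0$, take an integer $\nu\geq\max(4,1/\varepsilon)$ such that $F$ varies by at most $\varepsilon$ over distances at most $2/\nu$. Put $\tau_l=l/\nu$ and $\mu_l=\lfloor\nu F(\tau_l)\rfloor$ for $l=1,\dots,\nu$.

Compose $\mu_l$ maps (\ref{maps}) with $\beta=1$ and $\nu-\mu_l$ maps with $\beta=0$. The result is an affine map with slope $(1-\sigma^m)^\nu$. Its fixed point $\theta_l$ is an average of the $\nu$ values of $\beta$, with weights proportional to $(1-\sigma^m)^i$, $0\leq i<\nu$. Hence $\theta_l\to\mu_l/\nu$ as $m\to\infty$. Let {\it stage $l$} repeat this composition $\lceil\tau_l^{-m}\rceil$ times. It acts as
$$
q\mapsto\alpha_lq+(1-\alpha_l)\theta_l,\qquad\alpha_l=(1-\sigma^m)^{\nu\lceil\tau_l^{-m}\rceil},
$$
and we have
$$
\alpha_l\leq\exp\big(-(\sigma/\tau_l)^m\big),\qquad1-\alpha_l\leq2\nu(\sigma/\tau_l)^m.
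$$

{\it Step 3.} Apply stages $1,\dots,\nu$ in this order, and let $m\to\infty$. Let $j$ satisfy $\tau_j\leq\sigma<\tau_{j+1}$, so that $2\leq j\leq\nu-1$. Since $\sigma/\tau_{j-1}\geq1+1/\nu$, we have $\alpha_{j-1}\to0$. For $l\geq j+2$ we have $\sigma/\tau_l\leq1-1/\nu$, so $\alpha_l\to1$. Thus stage $j-1$ erases what came before it, and the stages after $j+1$ have a vanishing effect. The final value is within $o(1)$ of a convex combination of $\mu_{j-1}/\nu$, $\mu_j/\nu$ and $\mu_{j+1}/\nu$. Each of these is within $2\varepsilon$ of $F(\sigma)$. \epf

\noindent{\it Proof of Theorem \ref{thm:main}.} Propositions \ref{prop:gd} and \ref{prop:mono} exclude all sets not listed. For $n=2$, the constant network $I$ gives $\emptyset$, and the constant network with all entries $1/2$ gives $(0,1)$.

For $n\geq3$ we use the networks of Lemma \ref{lem:block}. They have the additional properties claimed, and by Proposition \ref{prop:crit},
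$$
\mathcal P(A)=\Big\{p\in(0,1):\sum_mq_{w_m}(p)=\infty\Big\}.
$$
For $n=3$, let the sequence $(w_m)$ contain the word $\arc12^l$ exactly $N_l$ times, for $l=1,2,\dots$. The series becomes $\sum_lN_l\sigma^l$. With $\tau=1-c/2$, the choice $N_l=\lceil\tau^{-l}\rceil$ gives $(0,c]$. The choice $N_l=\lceil\tau^{-l}/l^2\rceil$ gives $(0,c)$, including the case $c=1$. The choice $N_l=1$ gives $\emptyset$.

For $n\geq4$, take the functions $\psi_m$ of Lemma \ref{lem:gd}. By Lemma \ref{lem:approx}, choose $w_m$ with $|q_{w_m}-\psi_m|\leq2^{-m}$ on $[1/(m+1),1]$. For each $p\in(0,1]$, the series $\sum_mq_{w_m}(p)$ and $\sum_m\psi_m(p)$ converge or diverge together. Hence $\mathcal P(A)=G$. \epf

The construction also shows that neither of the algorithms in \cite{nop} and \cite{sj} converges on all the networks on which the other does.

\begin{cor}
Let $n\geq4$ and let $G\subseteq(0,1)$ be a $G_\delta$ set. There is a network with $\mathcal P(A)=G$ on which the projected consensus algorithm solves every instance, and another with $\mathcal P(A)=G$ on which it fails on $\mathcal I_n$.
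\end{cor}
\pf Apply the last construction to the $G_\delta$ subsets $G\cup\{1\}$ and $G$ of $(0,1]$. In the first case $L_1=A$ is ergodic and covering. Since every step is a projection step, Lemma \ref{lem:path} applies. In the second case, use Lemma \ref{lem:block}(ii). \epf

\section{Bidirectional Graphs}

The networks above rely on one-way communication. We now show that this cannot be avoided under the usual condition on the weights, which they satisfy with $\eta=1/2$.

\medskip
\noindent{\bf A3} {\it (Weight Bound)} There is $\eta>0$ such that all diagonal entries and all nonzero entries of every $A(k)$ are at least $\eta$.

\begin{thm}\label{thm:bi}
Suppose that A3 holds, and that $a_{ij}(k)>0$ if and only if $a_{ji}(k)>0$. If almost surely the joint graph over $[s,\infty)$ is connected for every $s$, then $\mathcal P(A)=(0,1)$. Otherwise $\mathcal P(A)=\emptyset$.
\end{thm}
\pf Fix $p$ and a realization of $A$. If some joint graph over $[s,\infty)$ is disconnected, then $L_p$ is not covering. Suppose they are all connected. We use an argument of Lorenz \cite{lorenz}.

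Fix $s$ and $j$, and let $S_k$ be the support of column $j$ of $L_p(k,s)$. If no arc joins $S_k$ and its complement at time $k$, then $S_{k+1}=S_k$ and the smallest positive entry of the column does not decrease. Otherwise, by bidirectionality, $S_{k+1}$ strictly contains $S_k$, and the smallest positive entry is at least $p\eta$ times its previous value. The second case occurs at most $n-1$ times, and by connectivity $S_k=\mathcal V$ eventually.

So for large $k$, all entries of $L_p(k,s)$ are at least $(p\eta)^{n-1}$. Both $\delta_{L_p}(k,s)$ and $r_{L_p}(k,s)$ are then at most $1-(p\eta)^{n-1}$. Thus $L_p$ is ergodic and covering, and Proposition \ref{prop:crit} completes the proof. \epf

\begin{remark}
In particular, the compactness assumption on $X_0$ in the bidirectional theorem of \cite{sj} can be dropped. For deterministic algorithms, results of this type are given in \cite{pcc}.
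\end{remark}

\section{Convergence Rates on Periodic Graphs}

On a periodic network that satisfies A3 and has a strongly connected joint graph, every $p$ is admissible \cite{sj}. In this section we study how the speed of convergence depends on $p$. We measure the error and the rate by
$$
D(k)=\min_{z\in X_0}\max_i|x_i(k)-z|,\qquad\gamma(p)=\liminf_{k\to\infty}-\frac1k\log\EE D(k).
$$
By (\ref{fejer}), $D(k)$ is nonincreasing. For $\kappa\geq1$, an instance is {\it $\kappa$-regular} if $|y|_{X_0}\leq\kappa\max_i|y|_{X_i}$ for all $y\in\R^d$. The instances $\mathcal I_j$ are $1$-regular.

\begin{thm}\label{thm:rate}
Let $0<a<b<1$, let $\varphi:[a,b]\to(0,1]$ be continuous, and let $\varepsilon>0$. There are a constant $\lambda>0$ and a periodic network of four agents, with at most one arc at each time, weights $1/2$ and a strongly connected joint graph, such that for all $p\in[a,b]$:
\begin{itemize}
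\item[(i)] on the instance $\mathcal I_4$, $\ |\gamma(p)/\lambda-\varphi(p)|\leq\varepsilon$;
\item[(ii)] for every $\kappa$ and every $\kappa$-regular instance, $\ \gamma(p)/\lambda\geq a^4\varphi(p)/(640\kappa^2)$.
\end{itemize}
\end{thm}
\pf Put $\chi=\sigma p/2\in[a/4,1/4]$ and
$$
\psi=\frac{1-e^{-a\varphi/4}}{\chi},\qquad\text{so that}\qquad\frac{a\varphi}2\leq\psi\leq1.
$$
By Lemma \ref{lem:approx}, choose a word $w$ on the nodes $1,2,3$ with $q=q_w$ uniformly close to $\psi$ on $[a,b]$. For a large integer $M$, let the period be
$$
K_M\,w\,U\,I^M,\qquad U=\arc14\arc43\arc32\arc21,
$$
where $I^M$ denotes $M$ steps without arcs. Let $T$ be its length and $\lambda=a/(4T)$. The agents execute $I^M$ at steps $0,\dots,M-1$, and $U$ at steps $M,\dots,M+3$.

{\it Step 1: proof of (i).} On $\mathcal I_4$ we have $D(k)=\max_ix_i(k)$. Moreover, $\EE x_i(k)$ is the probability that the averaged walk from $Z_k=i$ meets no projection of agent $4$ and ends outside node $4$.

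A walk at node $1$ at the start of $U$ is at node $4$ at its end with probability $\chi$. Hence, from any start, a walk meets a projection of agent $4$ within one period with probability at least $(1-\sigma^M)q\chi(1-p^M)$. Conversely, consider a walk that starts the period outside node $4$. Unless it is at node $4$ at the end of $U$, it meets no such projection and ends the period outside node $4$. The exception has probability at most $(q+\sigma^M)\chi$. Therefore
$$
\big(1-(q+\sigma^M)\chi\big)^m\leq\EE D(mT)\leq4\big(1-(1-\sigma^M)(1-p^M)q\chi\big)^m.
$$
As $q\to\psi$ and $M\to\infty$, both bases tend uniformly to $1-\psi\chi=e^{-a\varphi/4}$. So (i) holds for suitable $w$ and $M$. Since $\psi$ is bounded away from zero, we may also require
\begin{equation}\label{close}
(1-\sigma^M)(1-p^M)^4q\geq\psi/2\geq a\varphi/4.
\end{equation}

{\it Step 2: a comparison function.} The matrix $L_p(T,0)$ is positive, so it has a positive stationary distribution $\pi$. Put $V(k)=\min_{z\in X_0}\sum_i\pi_i|x_i(k)-z|^2$. Then $(\min_i\pi_i)D(k)^2\leq V(k)\leq D(k)^2$.

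Start a $W$-walk at time $T$ with law $\pi$, independently of the decisions. After averaging over the decisions, $Z_0$ also has law $\pi$. In algorithm (\ref{alg}), at each step either $\xi_t=0$ or $Y_{t+1}=\bar Y_t$. Summing (\ref{energy}), with $z$ the minimizer in $V(0)$, gives
\begin{equation}\label{drop}
\EE V(T)\leq V(0)-\EE\sum_{t<T}|Y_{t+1}-Y_t|^2.
\end{equation}

{\it Step 3: proof of (ii).} Let $\mathcal E$ be the event that every agent projects at least once in the first $M$ steps, and that at each of the four steps of $U$ the listening agent averages. Then $\PP(\mathcal E)=p^4(1-p^M)^4$. Fix decisions in $\mathcal E$, and put $y=x_1(M+4)$.

For each $i$, there is a path of the $W$-walk from $Z_{M+4}=1$ that has probability at least $1/16$ and is at node $i$ at times $M,\dots,0$. Along it, $Y_t$ passes through $y$, $P_{X_i}(x_i(0))$ and $x_i(0)$. It has at most five nonzero increments, four in $U$ and one in $I^M$. If $\Sigma_i$ is the sum of their squares, then $|y-x_i(0)|$ and $|y|_{X_i}$ are both at most $\sqrt{5\Sigma_i}$. By regularity,
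$$
D(0)\leq\max_i|x_i(0)-y|+|y|_{X_0}\leq2\kappa\sqrt{5\max_i\Sigma_i}.
$$
The event $Z_{M+4}=1$ has probability at least $(1-\sigma^M)q$ and is independent of the decisions before time $M+4$. Using (\ref{close}), the last expectation in (\ref{drop}) is therefore at least
$$
(1-\sigma^M)q\cdot p^4(1-p^M)^4\cdot\frac1{16}\cdot\frac{D(0)^2}{20\kappa^2}\geq\theta V(0),\qquad\theta=\frac{a^5\varphi(p)}{1280\kappa^2}.
$$
This holds for every initial state, so $\EE V(mT)\leq(1-\theta)^mV(0)$. By Jensen's inequality, $\gamma(p)\geq\theta/(2T)$, which is (ii). \epf

\begin{remark}
Part (i) shows that the rate can have any number of separate peaks. For the worst case over $\kappa$-regular instances, take $\varphi=1$ at a chosen point $p_\ast$ and $\varphi=\varepsilon$ outside a small neighborhood of it. The worst-case rate is at least $a^4\lambda/(640\kappa^2)$ at $p_\ast$, and at most $2\varepsilon\lambda$ at every $p\in[a,b]$ outside the neighborhood. So no fixed $p$, including $p=1/2$, is within a bounded factor of optimal on all periodic networks of four agents. The period in this construction is long, and we have not tried to minimize it.
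\end{remark}

\section{Conclusions}

We determined the sets of decision probabilities for which randomized optimal consensus can hold on a given network. They are trivial for two agents, initial intervals for three, and arbitrary $G_\delta$ sets for four or more. The change at four agents occurs because three agents can approximate any continuous function of $p$ and use it to regulate the influence of a fourth. On periodic networks the same construction prescribes the shape of the convergence rate. Two questions remain open: the corresponding classification when each agent has its own probability $p_i$, and the possible shapes of the rate on a fixed graph.

\end{document}
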